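\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cas}{{\cal C}^{asym}}
\newcommand{\Cint}{{\cal C}^{\leftrightarrow}}
\newcommand{\Cav}{{\cal C}^{av}}
\newcommand{\Cmax}{{\cal C}^{max}}
\newcommand{\Lap}{{\cal L}}

\begin{document}

\title{Nonlocal capacity of two-outcome quantum measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two bits of communication reproduce the parity of the outcomes of any two-outcome measurements on any bipartite quantum state. We determine, up to constant factors, the cost of reproducing the outcomes themselves, maximized over states and finite sets of measurements. In local dimension $d$, the nonlocal capacity is $\Theta(d)$, and two-way communication does not lower this order. If noise keeps every joint probability above $\eps$, the supremum of the nonlocal capacity over all dimensions is $\Theta(1/\eps)$. If instead a single instance is simulated with error $\eps$, the optimal dimension-independent cost is $\Theta(1/\eps)$ bits on average and $\Theta(1/\eps^2)$ bits in the worst case, with or without interaction. All the lower bounds come from projectors of rank $d/3$ measured on a maximally entangled state, possibly mixed with white noise.
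\end{abstract}

\maketitle

\section{Introduction}

Separated observers who measure an entangled state can obtain statistics that shared randomness does not explain~\cite{bell}. The number of bits that they would have to exchange in a classical world quantifies this nonlocality~\cite{maudlin,bct,steiner}. Montina and Wolf~\cite{mw} considered the one-way cost per instance when many instances are simulated together. They called it the \emph{nonlocal capacity} and expressed it as a convex minimization. It bounds the amount of communication that a nonlocal resource can replace, so one would like to know how large it can be in quantum theory. The minimization does not answer this question directly, because its size is exponential in the number of measurements.

For measurements with many outcomes, the cost is known to be large. In local dimension $d$, exact simulation needs $\Omega(d)$ bits~\cite{bct}. An average of $O(d\log d)$ bits is enough~\cite{mbcc}, even with one-way communication~\cite{csb}, although no finite worst-case bound exists for $d\ge4$~\cite{gsv}.

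Measurements with two outcomes, the usual setting of Bell tests, have looked much cheaper. One bit simulates projective measurements on a singlet~\cite{tb}. Regev and Toner~\cite{rt} showed that two bits reproduce the parity of the two outcomes in every dimension. Normalized Bell violations are bounded by a constant~\cite{dklr}, and the full distribution can be approximated within $\eps$ with $O(\eps^{-2}\log\eps^{-1})$ bits, again in every dimension~\cite{sz}. However, the protocol of Regev and Toner has uniform marginals, and they left the simulation of the full distribution open.

Two results show that long messages are sometimes unavoidable in this problem. Montina~\cite{montina} obtained an exponential bound in the number of ebits for one-way protocols, using rank-one tests. That bound is also stated for the average, but the reduction conditions on an outcome of probability $1/d$. The unconditional average for those tests is $O(1)$, as we note after Lemma~1. Kosowski and Markiewicz~\cite{km} showed that the variance of the number of bits cannot be bounded. To our knowledge, it has remained open whether the average cost, and with it the nonlocal capacity, is bounded by a constant. We also know of no lower bound that is polynomial in $1/\eps$ for approximate simulation.

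In this paper, we settle both questions up to constant factors. The largest nonlocal capacity of two-outcome measurements in dimension $d$ is $\Theta(d)$, and the lower bound survives interaction (Theorem~1). Thus, on $n$ ebits, the parity costs two bits, whereas the parity together with the marginals can cost of order $2^n$ bits. Noise removes the dependence on the dimension. When all joint probabilities are at least $\eps$, the largest nonlocal capacity is $\Theta(1/\eps)$. For a single instance simulated with error $\eps$, the largest cost over all dimensions is $\Theta(1/\eps)$ on average and $\Theta(1/\eps^2)$ in the worst case (Theorem~2). In particular, the quadratic dependence on $1/\eps$ in Ref.~\cite{sz} is necessary.

The reason for the cost is the following. Two projectors of rank $d/3$ can be orthogonal, and then one pair of outcomes never occurs. The correlation coefficient of the outcomes is only $-1/2$ at that point. We show that, in high dimension, a short protocol treats such projectors as it would treat imperfectly correlated Gaussian vectors. On Gaussian inputs, the probability of an event cannot fall linearly to zero at an imperfect correlation unless much information is exchanged.

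We first define the costs and give the protocols. Then we introduce the hard measurements and prove the bound for exact simulation. Finally, we treat noise and errors. Three technical proofs are in the appendices.

\section{Communication cost of binary quantum boxes}

Alice and Bob receive inputs $a$ and $b$ from finite sets of any size and produce bits $r$ and $s$. A \emph{binary quantum box} is a conditional distribution
\be
P(r,s|a,b)=\tr\left[\varrho\,(E_{r|a}\otimes F_{s|b})\right],
\ee
where $\varrho$ is a state on $\mathbb C^d\otimes\mathbb C^d$, and $\{E_{0|a},E_{1|a}\}$ and $\{F_{0|b},F_{1|b}\}$ are POVMs. Let ${\cal Q}_d$ be the set of these boxes and let ${\cal Q}=\bigcup_d{\cal Q}_d$, which is convex for fixed input sets. Let ${\cal Q}(\eps)$ consist of the boxes in $\cal Q$ with $P(r,s|a,b)\ge\eps$ for all $r,s,a,b$.

A classical protocol uses a shared random variable $y$, which may include any private randomness. Given $y$, the parties exchange bits according to a deterministic protocol tree. Each of them then produces an outcome from $y$, the transcript and the local input. The \emph{error} is the total variation distance from the target distribution, maximized over the inputs. We use four costs.

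\begin{enumerate}
\item $\Cav_\eps(P)$ is the infimum, over protocols with error at most $\eps$, of the expected number of bits on the worst pair of inputs.
\item $\Cmax_\eps(P)$ is defined in the same way, with the largest number of bits in place of the expected number.
\item The nonlocal capacity $\Cas(P)$ is the least asymptotic cost per instance of an exact parallel simulation with communication from Alice to Bob only~\cite{mw}.
\item The interactive capacity $\Cint(P)$ is the infimum of the numbers $K$ for which $N$ parallel instances can be simulated with at most $NK$ expected bits on every input, and with an error that vanishes as $N\to\infty$.
\end{enumerate}

Only the third cost restricts the direction of communication. Clearly,
\be\label{order}
\Cint\le\min\{\Cas,\Cav_0\}.
\ee
Also, $\Cas$ is at most the expected length of any exact one-way protocol.

We need two results of Ref.~\cite{mw}. An \emph{HV-box} for $P$ is a distribution of $r$ and of an array ${\bf s}=(s_b)_b$, given $a$, such that $(r,s_b)$ has distribution $P(\cdot,\cdot|a,b)$ for every $b$. The first result is
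\be\label{mw1}
\Cas(P)=\min_{\text{HV-boxes}}\ \max_{P(a)}I({\bf S};A),
\ee
where $I$ is the mutual information in bits. The second, which rests on Ref.~\cite{harsha}, is
\be\label{mw2}
\Cav_0(P)\le\Cas(P)+2\log_2[\Cas(P)+1]+O(1),
\ee
and this bound is achieved by a one-way protocol.

The \emph{record} of a run is the transcript together with the outcomes. For fixed $y$, the inputs that give a particular record form a product set. The entropy of the record given $y$ is at most the expected length of the transcript plus the number of outcome bits. We write $x_\pm=\max\{\pm x,0\}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless we say otherwise.

\section{Protocols}

For $0\le\delta\le1/2$, define
\be
\chi_\delta(x)=\min\{(x-\delta)_+,\,1-2\delta\}.
\ee
Thus $\chi_{1/2}=0$, and $\chi_0(x)=x$ on $[0,1]$. If $\Gamma=\delta'-\delta\ge0$, then for all real $x$ and $z$,
\be\label{clamp}
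-(z-\Gamma)_+\le\chi_\delta(x)-\chi_{\delta'}(x+z)\le2\Gamma+(-z-\Gamma)_+ .
\ee
The left inequality holds because $\chi_{\delta'}(x+z)\le\chi_\delta(x+z-\Gamma)$ and $\chi_\delta$ is nondecreasing and $1$-Lipschitz. The right one follows from it through the identity $\chi_\delta(x)+\chi_\delta(1-x)=1-2\delta$.

The first protocol sends a state with a randomly chosen precision. This is the method of Castellano, Sekatski and Brunner~\cite{csb}, specialized to two outcomes.

\medskip\noindent{\bf Lemma 1.} Every $P\in{\cal Q}_d$ has an exact one-way simulation with $O(d)$ expected bits.

\noindent{\it Proof.} Alice generates $r$. She then draws a unit vector $\psi$ from a decomposition of Bob's conditional state. Bob must output $1$ with probability $x=\langle\psi|F_{1|b}|\psi\rangle$.

For $j\ge0$, put $\delta_j=2^{-j-1}$. Let $\psi_j$ be the point nearest to $\psi$ in a fixed $(\delta_j/8)$-net of the unit sphere with at most $(24/\delta_j)^{2d}$ points. The numbers $x_j=\langle\psi_j|F_{1|b}|\psi_j\rangle$ satisfy $|x_j-x_{j+1}|\le\delta_j/2$. By Eq.~(\ref{clamp}),
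$$
0\le\chi_{\delta_{j+1}}(x_{j+1})-\chi_{\delta_j}(x_j)\le\delta_j .
$$
The parties share an index $j$ that has probability $\delta_j$. Alice sends $\psi_j$ and $\psi_{j+1}$. Bob outputs $1$ with probability equal to the displayed difference divided by $\delta_j$. The sum over $j$ telescopes to $x$, and the expected length is $\sum_j\delta_j\,O(d(j+1))=O(d)$. $\square$

\medskip
For rank-one tests on a maximally entangled state, this protocol is rarely needed. With probability $1/d$, Alice obtains the rank-one outcome, which steers Bob to a vector $\psi$, and they run the protocol on $\psi$. Otherwise, with probability $1/(d-1)$ they run it on $\psi$ and Bob inverts its result. In the remaining case he outputs $0$. This simulation is exact and has expected cost $O(1)$. A growing lower bound on the average therefore requires other measurements.

To remove the dimension, we must toss a coin of bias $p$ exactly, given only a noisy observation of $p$. The next lemma is a Gaussian counterpart of the Bernoulli factories of Ref.~\cite{np}. It is proved in Appendix~\ref{appA}.

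\medskip\noindent{\bf Lemma 2.} Let $Z$ be a standard normal variable and let $0<\eps\le1/4$. There are a probability distribution $(w_j)$, numbers $\sigma_j>0$ and functions $g_j:\mathbb R\to[0,1]$ such that
\be
\sum_jw_j\,\E\,g_j(p+\sigma_jZ)=p\quad\text{for all }p\in[\eps,1-\eps],\qquad\sum_j\frac{w_j}{\sigma_j^2}=O(1/\eps).
\ee

\medskip\noindent{\bf Lemma 3.} Let $0<\eps\le1/4$. If $P\in{\cal Q}(\eps)$, then $\Cas(P)=O(1/\eps)$. If $P\in\cal Q$, then $\Cav_\eps(P)=O(1/\eps)$ and $\Cmax_\eps(P)=O(1/\eps^2)$, with one-way protocols.

\noindent{\it Proof.} Regard $u_{ra}=(E_{r|a}\otimes1)\sqrt\varrho/P(r|a)$ and $v_b=(1\otimes F_{1|b})\sqrt\varrho$ as real vectors, with the real part of the Hilbert--Schmidt product. Then
\be\label{vectors}
P(s=1|r,a,b)=u_{ra}\cdot v_b,\qquad|u_{ra}|^2\le1/P(r|a),\qquad|v_b|\le1 .
\ee
Hence the mean of $|u_{ra}|^2$ over $r$ is at most $2$. After adding a coordinate in which every $u_{ra}$ vanishes, we may assume that $|v_b|=1$.

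Let $P\in{\cal Q}(\eps)$, so that $u_{ra}\cdot v_b\in[\eps,1-\eps]$. Given $a$, draw $r$, draw $j$ independently with probability $w_j$, and put $\xi=u_{ra}+\sigma_j{\bf Z}$ with a standard Gaussian vector $\bf Z$. For each $b$, let $s_b=1$ with probability $g_j(\xi\cdot v_b)$. By Lemma~2, this is an HV-box for $P$. Given $a$, $r$ and $j$, the relative entropy of $\xi$ with respect to $\sigma_j\bf Z$ is $|u_{ra}|^2/(2\sigma_j^2)$ nats. Therefore, for every distribution of $a$,
$$
I({\bf S};A)\le I(\xi;A|j)\le\log_2e\,\sum_jw_j/\sigma_j^2=O(1/\eps).
$$
Equation~(\ref{mw1}) gives the first claim. For the second, mix $P$ with the uniform box, giving the latter weight $\eps$. The result lies in ${\cal Q}(\eps/4)$, and Eq.~(\ref{mw2}) applies.

The third claim uses random projections, as in Refs.~\cite{knr,sz}. Alice draws $r$. We may ignore the case $P(r|a)<\eps$, at the price of an error $\eps$. Otherwise $|u_{ra}|\le\eps^{-1/2}$. She sends $|u_{ra}|$ to precision $\eps$, and the signs of ${\bf Z}_i\cdot u_{ra}$ for $\lceil\eps^{-2}\rceil$ shared Gaussian vectors ${\bf Z}_i$. Each variable $\sqrt{\pi/2}\,{\rm sign}({\bf Z}_i\cdot u_{ra})\,{\bf Z}_i\cdot v_b$ has mean $u_{ra}\cdot v_b/|u_{ra}|$ and second moment $\pi/2$. So Bob can estimate $u_{ra}\cdot v_b$ with mean absolute error $O(\eps(1+|u_{ra}|))$. He truncates the estimate to $[0,1]$ and uses it as the probability of $s=1$. Averaging over $r$ gives a total error $O(\eps)$, and we rescale $\eps$. $\square$

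\section{Projectors of rank $d/3$}

Let $G_j$ be the manifold of projectors of rank $j$ on $\mathbb C^d$, with its invariant probability measure $\mu$. Integrals, inner products and norms of functions on $G_j$ refer to $\mu$. From now on, $d=3k$. On inputs $a,b\in G_k$, Alice and Bob measure $E_{1|a}=a$ and $F_{1|b}=b^T$ on the state $d^{-1/2}\sum_i|ii\rangle$. This gives
\be\label{box}
P(1,1|a,b)=\tr(ab)/d .
\ee
Let $P_{d,\eps}\in{\cal Q}_d$ be the restriction of this box to a finite $\eps$-net of $G_k$ in operator norm. By rounding the inputs, a protocol for $P_{d,\eps}$ with error $\eps$ becomes a measurable protocol on all of $G_k\times G_k$. It reproduces Eq.~(\ref{box}) within $3\eps$.

The space $L^2(G_j)$ is an orthogonal sum of inequivalent irreducible representations $H_\lambda$ of $U(d)$~\cite{jc,grinberg}. Here $\lambda$ runs over the Young diagrams with at most $\min\{j,d-j\}$ rows, and $H_\lambda$ has highest weight $(\lambda_1,\lambda_2,\dots,-\lambda_2,-\lambda_1)$. We call the number of cells $|\lambda|$ the \emph{degree}. The \emph{content} $c$ of a cell is its column index minus its row index.

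We use the following operators.
\begin{itemize}
\item $T_jf(b)$, for $b\in G_{j+1}$, is the average of $f(a)$ over the $a\in G_j$ with $a\le b$. We put $S_j=T_j^*T_j$.
\item ${\cal O}f(b)$, for $b\in G_k$, is the average of $f(a)$ over the $a\in G_k$ orthogonal to $b$. Equivalently,
\be\label{chain}
{\cal O}f(b)=(T_{2k-1}\cdots T_kf)(1-b).
\ee
\item $K_Uf(a)$, for a unitary $U$, is the average of $f(U'aU'^\dagger)$ over the unitaries $U'$ conjugate to $U$.
\item $\Lap\ge0$ is the Laplacian of $G_j$ for the metric induced by the Killing form.
\end{itemize}
Their spectra follow from classical representation theory; see Refs.~\cite{jc,grinberg}. Appendix~\ref{appB} gives a short derivation in our normalization.

\medskip\noindent{\bf Lemma 4.} On $H_\lambda$, these operators act as the scalars
\begin{align}
S_j&=\prod_{\rm cells}\Big(1-\frac1{j+1+c}\Big)\Big(1-\frac1{d-j+c}\Big),&
{\cal O}&=(-1)^{|\lambda|}\prod_{\rm cells}\frac{k+c}{2k+c},\\
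\Lap&=\kappa_\lambda\equiv\sum_{\rm cells}\Big(1+\frac{2c}d\Big),&
K_U&=|\tr U/d|^{2|\lambda|}+O(1/d).
\end{align}
The last error term depends only on $|\lambda|$ and $d$. Moreover, $|\lambda|/2\le\kappa_\lambda\le|\lambda|(1+|\lambda|/d)$.

\medskip
In this metric, $G_j$ has Ricci curvature $1/2$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. We use three standard consequences of the curvature bound~\cite{bl,bgl}.
\begin{enumerate}
\item[(a)] There is an absolute $t_0$ such that $\|e^{-t_0\Lap}f\|_6\le\|f\|_2$ for all $f$.
\item[(b)] If $0\le f\le1$, then $e^{-t\Lap}f$ is $t^{-1/2}$-Lipschitz.
\item[(c)] If $\mu(A)=\Phi(z)$, then the $x$-neighborhood of $A$ has measure at least $\Phi(z+x/\sqrt2)$.
\end{enumerate}

\section{Nonlocal capacity in a given dimension}

In an exact simulation, a record with $r=s=1$ must exclude orthogonal inputs. We will show that only exponentially small product sets can do so. A related statement, for a vector and a subspace, underlies the work of Klartag and Regev~\cite{kr}. Our argument raises the rank one unit at a time and applies an isoperimetric inequality at each step.

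\medskip\noindent{\bf Lemma 5.} There is an absolute $c_0>0$, and for each $d=3k$ a number $\theta_d>0$, with the following property. If $A,B\subset G_k$ both have measure at least $e^{-c_0d}$, then $\langle1_B,{\cal O}1_A\rangle\ge\theta_d$.

\noindent{\it Proof.} We first show that there is an absolute $c_1\in(0,1)$ such that, for $A\subset G_j$,
\be\label{edge}
\langle1_A,(1-S_j)1_A\rangle\ge c_1\frac{\phi(z)}{\sqrt d}\qquad\text{if }\mu(A)=\Phi(z),\ |z|\le\sqrt d .
\ee
The diagram $\lambda$ has at least $\min\{|\lambda|,d\}$ cells with $c<d$. For each of them,
$$
\frac1{j+1+c}+\frac1{d-j+c}\ge\frac4{d+1+2c}\ge\frac1d .
$$
All factors in the eigenvalue of $S_j$ lie in $[0,1]$, so this eigenvalue is at most $\exp(-\min\{|\lambda|,d\}/d)$. Since $\kappa_\lambda\le2|\lambda|$ for $|\lambda|\le d$, we obtain the operator inequality $1-S_j\ge\frac12(1-e^{-\Lap/2d})$. The left side of Eq.~(\ref{edge}) is thus at least $\nu/2$, where
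$$
\nu=\int g(1-g),\qquad g=e^{-\Lap/4d}1_A .
$$

By passing to the complement, we may assume that $\alpha=\mu(A)\le1/2$. If $\nu\ge\alpha/6$, then Eq.~(\ref{edge}) follows from the Gaussian tail bound $\alpha\ge\phi(z)/(1+|z|)$. Suppose that $\nu<\alpha/6$. The inequality $g\le1_{\{g\ge2/3\}}+3g(1-g)$, and the same inequality for $1-g$, give
$$
\alpha/2\le\mu(g\ge2/3)\le\mu(g>1/3)\le3/4 .
$$
Write the two middle terms as $\Phi(z')$ and $\Phi(z'')$. By (b), the set $\{g>1/3\}$ contains the open $1/(6\sqrt d)$-neighborhood of $\{g\ge2/3\}$. By (c), $z''-z'\ge1/(6\sqrt{2d})$. On the interval $[z',z'']$ we have $\phi\ge\phi(\Phi^{-1}(\alpha/2))\ge\phi(z)/2$, because $\phi\circ\Phi^{-1}$ is concave, nonnegative and symmetric about $1/2$. Therefore
$$
\nu\ge\frac29\,\mu(1/3<g<2/3)\ge\frac29\cdot\frac{\phi(z)}{12\sqrt{2d}},
$$
which proves Eq.~(\ref{edge}).

Now choose $\beta>0$ with $\beta e^\beta\le c_1/2$, and put
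$$
c_0=\frac{\beta^2}{72},\qquad\theta=\frac{c_1\phi(\sqrt d)}{4\sqrt d},\qquad z_j=\frac{\beta\,(j-3k/2)}{\sqrt d}\quad(k\le j\le2k).
$$
Then $|z_j|\le\sqrt d$, $z_{2k}=-z_k$ and $2\Phi(z_k)\le e^{-c_0d}$. Given $A$ and $B$ as in the lemma, we construct sets $A_j\subset G_j$ of measure $\Phi(z_j)$, starting from a subset $A_k$ of $A$.

Suppose that $A_j$ is given, and let $h=T_j1_{A_j}$. We have $1_{\{h>\theta\}}\ge h+h(1-h)-2\theta$ and $\int h(1-h)=\langle1_{A_j},(1-S_j)1_{A_j}\rangle$. Hence
$$
\mu(h>\theta)\ge\Phi(z_j)+\frac{c_1\phi(z_j)}{2\sqrt d}\ge\Phi(z_{j+1}),
$$
where the last step uses $\phi\le e^\beta\phi(z_j)$ on $[z_j,z_{j+1}]$. We choose $A_{j+1}$ inside $\{h>\theta\}$, so that $T_j1_{A_j}\ge\theta1_{A_{j+1}}$.

By Eq.~(\ref{chain}), ${\cal O}1_A(b)\ge\theta^k$ whenever $1-b\in A_{2k}$. This condition fails on a set of measure $\Phi(z_k)$, whereas $\mu(B)\ge2\Phi(z_k)$. We can therefore take $\theta_d=\theta^k\Phi(z_k)$. $\square$

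\medskip\noindent{\bf Theorem 1.} As $d\to\infty$,
\be
\sup_{P\in{\cal Q}_d}\Cas(P)=\Theta(d),\qquad\sup_{P\in{\cal Q}_d}\Cint(P)=\Theta(d),\qquad\sup_{P\in{\cal Q}_d}\Cav_0(P)=\Theta(d).
\ee
For $d$ divisible by $3$, the lower bounds hold for the box $P_{d,\eps}$ whenever $\eps$ is small enough in terms of $d$.

\noindent{\it Proof.} Lemma~1 gives the upper bounds. By Eq.~(\ref{order}) and the inclusion ${\cal Q}_d\subset{\cal Q}_{d+1}$, it is enough to bound $\Cint(P_{d,\eps})$ from below for $d=3k$. Let $\eps\le\min\{1,\theta_d\}/300$.

Consider a protocol for $N$ instances with error at most $\eps$ and expected length at most $NK$. Extend it by rounding, and give it $2N$ independent inputs with distribution $\mu$. Let $M$ consist of $y$ and the record. The mutual information between $M$ and all the inputs is at most $N(K+2)$ bits. As the instances have independent inputs, there is an instance $i$ whose inputs $(a,b)$ have mutual information at most $K+2$ bits with $M$.

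The inputs compatible with $M$ form a product set, and the prior is a product. So, given $M$, the pair $(a,b)$ has a density $f_M(a)g_M(b)$ with $\int f_M=\int g_M=1$. Put
$$
J_M=\int f_M\ln f_M+\int g_M\ln g_M .
$$
Both terms are nonnegative, and $\E J_M$ is the above mutual information in nats. Thus $\E J_M\le K+2$.

Let $\cal E$ be the event that both outcomes of instance $i$ are $1$. Its probability is at least $1/9-3\eps\ge1/10$. If we replace $(a,b)$ by a uniformly random orthogonal pair, its probability becomes at most $3\eps$. By Bayes' rule, this gives
\be\label{rare}
\E\left[1_{\cal E}\,\langle g_M,{\cal O}f_M\rangle\right]\le3\eps ,
\ee
where the expectation refers to the original independent inputs.

Suppose that $J_M\le c_0d/2-1$. The set $A=\{f_M\ge1/2\}$ carries at least half of the mass of $f_M$. The data-processing inequality gives $\int f_M\ln f_M\ge\frac12\ln[1/\mu(A)]-\ln2$, so $\mu(A)\ge e^{-c_0d}$. The same holds for $B=\{g_M\ge1/2\}$. By Lemma~5, $\langle g_M,{\cal O}f_M\rangle\ge\theta_d/4$.

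By Eq.~(\ref{rare}), this case occurs together with $\cal E$ with probability at most $12\eps/\theta_d\le1/20$. Hence $J_M>c_0d/2-1$ with probability at least $1/20$, and $K+2\ge(c_0d/2-1)/20$. $\square$

\section{Noise and errors in unbounded dimension}

The preceding proof tolerates only extremely small errors. To obtain the correct dependence on $\eps$, we convert a protocol for projectors into a protocol for Gaussian vectors.

For $-1\le t\le1$, let $\Lambda_t$ be the operator on $L^2(G_k)$ that multiplies $H_\lambda$ by $t^{|\lambda|}$. Its analogue for Gaussian vectors preserves positivity for all these $t$, and $t=-1$ corresponds to the reflection $x\mapsto-x$. On $G_k$ there is no such reflection. Indeed, $\Lambda_t$ maps the nonnegative function $\tr(ab)/d$ of $a$ to a function whose value at $a=b$ is $(1+2t)/9$, which is negative for $t<-1/2$. The key fact is that, for bounded functions, this negativity disappears on average as $d$ grows. The proof is in Appendix~\ref{appC}.

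\medskip\noindent{\bf Lemma 6.} For every fixed $q\in(0,1)$,
\be
\lim_{d\to\infty}\ \sup_{g:G_k\to[0,1]}\ \int(\Lambda_{-q}g)_-=0 .
\ee

\medskip
For $\tau\ge0$, define a probability distribution $\nu_\tau$ on $G_k\times G_k$ by
\be
\int f(a)g(b)\,d\nu_\tau=\langle f,{\cal O}e^{-\tau\Lap}g\rangle .
\ee
It describes a random orthogonal pair in which one projector has diffused for a time $\tau$. The entries of $a-1/3$ have degree one, and $\tr(a-1/3)^2=2d/9$. In degree one, ${\cal O}e^{-\tau\Lap}$ equals $-e^{-\tau}/2$. Hence
\be\label{linear}
\int\frac{\tr(ab)}d\,d\nu_\tau=\frac{1-e^{-\tau}}9 .
\ee
In degrees above $D$, where $D\le k$, the norm of $\cal O$ is at most $(2/3)^D$. Indeed, at least $D$ cells have $c\le k$, and all the factors in Lemma~4 lie in $(0,1)$. Using Lemma~4 also in degrees up to $D$, and then letting $D$ grow, we find that
\be\label{approx}
\big\|{\cal O}e^{-\tau\Lap}-\Lambda_{-e^{-\tau}/2}\big\|\to0\qquad(d\to\infty),
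\ee
uniformly in $\tau\in[0,1/2]$.

We call two jointly Gaussian standard vectors $X,Y\in\mathbb R^d$ \emph{$\rho$-correlated} if $\E X_iY_j=\rho\,\delta_{ij}$.

\medskip\noindent{\bf Lemma 7.} Fix $n$. For every protocol on $G_k\times G_k$ that never uses more than $n$ bits, there is a protocol on $\mathbb R^d\times\mathbb R^d$ that uses the same protocol trees and has the following property. For all $\rho\in[0,1/2]$, its record on $\rho$-correlated inputs is within $o(1)$, in total variation, of the original record on inputs drawn from $\nu_{1/2-\rho}$. The error tends to zero as $d\to\infty$, uniformly in $\rho$ and in the protocol.

\noindent{\it Proof.} We may fix the shared randomness of the given protocol. Alice's input then determines her \emph{strategy} $\alpha$, which lists the bit she would send at each of her nodes and her outcome at each leaf. Bob's input determines a strategy $\beta$ in the same way. The pair $(\alpha,\beta)$ determines the record, and the number of strategies is bounded in terms of $n$. Let $f_\alpha$ and $g_\beta$ be the indicator functions of the corresponding sets of inputs.

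Put $q=\sqrt e/2<1$ and
$$
\tilde g_\beta=\frac{(\Lambda_{-q}g_\beta)_+}{\sum_{\beta'}(\Lambda_{-q}g_{\beta'})_+}.
$$
Since $\sum_\beta\Lambda_{-q}g_\beta=1$, the denominator is at least $1$, and Lemma~6 gives
\be\label{repair}
\sum_\beta\|\tilde g_\beta-\Lambda_{-q}g_\beta\|_1\le2\sum_\beta\int(\Lambda_{-q}g_\beta)_-=o(1).
\ee

For $x\in\mathbb R^d$, let $U_x$ be the diagonal unitary with entries $e^{ix_l/\sqrt2}$. In the new protocol, the parties share a Haar-random unitary $V$ and an independent uniform $a_0\in G_k$. On inputs $X$ and $Y$, they compute
$$
a=VU_X\,a_0\,U_X^\dagger V^\dagger,\qquad b=VU_Y\,a_0\,U_Y^\dagger V^\dagger .
$$
Alice follows the strategy of $a$. Bob follows the strategy $\beta$ with probability $\tilde g_\beta(b)$.

Given $X$ and $Y$, the projector $a$ is uniform and independent of $V$. The projector $b$ is its conjugate by $VUV^\dagger$, where $U=U_YU_X^\dagger$. So the probability of $(\alpha,\beta)$ is $\E\langle f_\alpha,K_U\tilde g_\beta\rangle$. By Eq.~(\ref{repair}), it equals $\E\langle f_\alpha,K_U\Lambda_{-q}g_\beta\rangle+o(1)$.

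Since $q<1$, high degrees are uniformly damped, and Lemma~4 gives $\|K_U\Lambda_{-q}-\Lambda_{-q|\tr U/d|^2}\|\to0$ uniformly in $U$. Furthermore, $\tr U/d$ is an average of $d$ independent phases of mean $e^{(\rho-1)/2}$. Thus $q|\tr U/d|^2$ converges in probability to $e^{\rho-1/2}/2$, uniformly in $\rho$. The map $t\mapsto\Lambda_t$ is Lipschitz on $[-q,0]$. By Eq.~(\ref{approx}), the probability of $(\alpha,\beta)$ is therefore
$$
\langle f_\alpha,{\cal O}e^{-(1/2-\rho)\Lap}g_\beta\rangle+o(1),
$$
and the first term is its probability in the original protocol. Summing over the boundedly many pairs of strategies proves the lemma. $\square$

\medskip
The next inequality limits how fast the probability of a product set can vary with $\rho$. It is related to the correlation inequality of Chakrabarti and Regev~\cite{cr}. Hadar, Liu, Polyanskiy and Shayevitz~\cite{hlps} showed how communication limits the estimation of $\rho$, and we borrow from them the device of splitting off a common component.

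\medskip\noindent{\bf Lemma 8.} Let $f,g:\mathbb R^d\to[0,1]$ be measurable, with neither one zero almost everywhere. Let $F(\rho)=\E f(X)g(Y)$ for $\rho$-correlated $X,Y$. Then
\be\label{gauss}
F''\ge\frac{F'^2}F+8F\ln F\qquad\text{for }0\le\rho\le1/2 .
\ee

\noindent{\it Proof.} The Hermite expansion writes $F$ as a power series whose coefficients have absolute sum at most $1$. This justifies the differentiations under expectations, here and in the next proof.

Consider first $\rho=0$. Let $m$ and $\Sigma$ be the mean and the covariance of the standard Gaussian distribution reweighted by $f/\E f$. Define $\tilde m$ and $\tilde\Sigma$ from $g$ in the same way. Among distributions with given mean and covariance, the Gaussian one has the least relative entropy with respect to the standard Gaussian. Since the reweighting factor is at most $1/\E f$, it follows that
\be\label{maxent}
|m|^2+\tr\Sigma-d-\ln\det\Sigma\le-2\ln\E f,
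\ee
and likewise for $g$. The first terms of the Hermite expansion give
$$
\frac{F'(0)}{F(0)}=m\cdot\tilde m,\qquad\frac{F''(0)}{F(0)}=\tr\big[(\Sigma+mm^T-1)(\tilde\Sigma+\tilde m\tilde m^T-1)\big].
$$
Dropping the nonnegative terms $\tilde m^T\Sigma\tilde m$ and $m^T\tilde\Sigma m$, we obtain
$$
(\ln F)''(0)\ge\tr(\Sigma\tilde\Sigma)-\tr\Sigma-\tr\tilde\Sigma+d-|m|^2-|\tilde m|^2 .
$$
The eigenvalues of $\Sigma\tilde\Sigma$ are positive, so $\tr(\Sigma\tilde\Sigma)\ge d+\ln\det\Sigma+\ln\det\tilde\Sigma$. Together with Eq.~(\ref{maxent}), this yields
\be\label{zero}
(\ln F)''(0)\ge2\ln F(0).
\ee

For general $\rho$, write $X=\sqrt\rho\,W+\sqrt{1-\rho}\,X'$ and $Y=\sqrt\rho\,W+\sqrt{1-\rho}\,Y'$, where $W$ is a standard Gaussian vector independent of $(X',Y')$. Let $F_W(t)$ be the conditional mean of $f(X)g(Y)$ given $W$, when $X'$ and $Y'$ are $t$-correlated. Then $F(\rho+(1-\rho)t)=\E F_W(t)$. We apply Eq.~(\ref{zero}) to $F_W$, and then the Cauchy--Schwarz and Jensen inequalities:
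$$
(1-\rho)^2F''(\rho)\ge\E\left[\frac{F_W'(0)^2}{F_W(0)}+2F_W(0)\ln F_W(0)\right]\ge(1-\rho)^2\frac{F'(\rho)^2}{F(\rho)}+2F(\rho)\ln F(\rho).
$$
The claim follows, because $(1-\rho)^{-2}\le4$ and $F\ln F\le0$. $\square$

\medskip\noindent{\bf Theorem 2.} As $\eps\to0$,
\be
\sup_{P\in{\cal Q}(\eps)}\Cas(P)=\Theta(1/\eps),\qquad\sup_{P\in\cal Q}\Cav_\eps(P)=\Theta(1/\eps),\qquad\sup_{P\in\cal Q}\Cmax_\eps(P)=\Theta(1/\eps^2).
\ee
The upper bounds are achieved by one-way protocols. The last two lower bounds hold for $P_{d,\eps}$ whenever $d=3k$ is large enough in terms of $\eps$.

\noindent{\it Proof.} Lemma~3 gives the upper bounds. Fix a small $\eps$ and put $n=\lceil\eps^{-2}\rceil$. Consider a protocol for $P_{d,\eps}$ with error $\eps$ and cost $K$. We may assume that $K\le1/\eps$ if the cost is the average one, and that $K\le n$ if it is the worst-case one.

Extend the protocol by rounding, and stop it after $n$ bits. By Markov's inequality, stopping adds at most $\eps$ to the error. Now apply Lemma~7, with $d$ so large that its error is at most $1/n$. We obtain a protocol on Gaussian inputs. In the average case, its expected length is at most $K+1$ for every $\rho\in[0,1/2]$. In the worst case, its length is at most $K$. By Eq.~(\ref{linear}), its probability $A(\rho)$ of giving $r=s=1$ satisfies
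$$
\left|A(\tfrac12-\tau)-\frac{1-e^{-\tau}}9\right|\le5\eps\qquad(0\le\tau\le\tfrac12).
$$
For small $\tau$, the fraction lies between $\tau/10$ and $\tau/9$. With $h=900\eps$, we thus have
\be\label{three}
A(\tfrac12)\le5\eps,\qquad A(\tfrac12-h)\ge85\eps,\qquad A(\tfrac12-2h)\le205\eps .
\ee
Let $F_{y,m}(\rho)$ be the probability of the record $m$ of the Gaussian protocol, given all of its randomness $y$. We omit the records for which this function is identically zero. The others satisfy Eq.~(\ref{gauss}). The function $A$ is the mean over $y$ of the sum of $F_{y,m}$ over the records with $r=s=1$.

\emph{Average cost.} Since $\sum_mF_{y,m}=1$, the second derivatives add up to zero. We sum Eq.~(\ref{gauss}) over all records and use the Cauchy--Schwarz inequality:
$$
\frac{A'^2}A\le\E_y\sum_m\frac{F_{y,m}'^2}{F_{y,m}}\le-8\,\E_y\sum_mF_{y,m}\ln F_{y,m}\le8(K+3).
$$
The last step bounds the entropy of the record by the expected length plus two. Hence $|(\sqrt A)'|\le\sqrt{2(K+3)}$. By Eq.~(\ref{three}), $\sqrt A$ changes by at least $6\sqrt\eps$ on an interval of length $900\eps$. Therefore $K=\Omega(1/\eps)$.

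\emph{Worst-case cost.} Now we sum Eq.~(\ref{gauss}) only over the records with $r=s=1$. For each $y$, there are at most $2^K$ of them. The Cauchy--Schwarz and Jensen inequalities give
$$
A''-A'^2/A\ge8A\ln(2^{-K}A).
$$
Put $B=A+\eps$. We have $B''-B'^2/B\ge A''-A'^2/A$ and $A\ln(1/A)\le A\ln(1/\eps)+\eps$. Consequently,
$$
(\ln B)''\ge-8\,[K+\ln(e/\eps)].
$$
Taking a second difference and using Eq.~(\ref{three}), we get
$$
-8h^2[K+\ln(e/\eps)]\le\ln\frac{B(\frac12)\,B(\frac12-2h)}{B(\frac12-h)^2}\le\ln\frac{6\cdot206}{86^2}<-1 .
$$
Therefore $K=\Omega(1/\eps^2)$.

\emph{Nonlocal capacity.} Let $P'$ be obtained from $P_{d,9\eps}$ by mixing the state with the maximally mixed state, giving the latter weight $9\eps$. On the maximally mixed state, every pair of outcomes has probability at least $1/9$. Hence $P'\in{\cal Q}(\eps)$. An exact simulation of $P'$ simulates $P_{d,9\eps}$ with error at most $9\eps$. So $\Cav_0(P')=\Omega(1/\eps)$ for large $d$, and Eq.~(\ref{mw2}) gives $\Cas(P')=\Omega(1/\eps)$. $\square$

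\medskip
Reference~\cite{mw} studied numerically how the nonlocal capacity of two qubits depends on the visibility, and mentioned Popescu--Rohrlich (PR) boxes as another unit of nonlocality. Our theorems have a consequence for each topic.

\medskip\noindent{\bf Corollary 1.} Mix a maximally entangled state, with weight $\gamma<1$, with the maximally mixed state. The supremum of its nonlocal capacity, over $d=3k$ and over finite sets of tests of rank $k$, is $\Theta(1/(1-\gamma))$ as $\gamma\to1$.

\noindent{\it Proof.} These boxes lie in ${\cal Q}((1-\gamma)/9)$, and they include the boxes $P'$ above with $9\eps=1-\gamma$. $\square$

\medskip\noindent{\bf Corollary 2.} Suppose that the parties have shared randomness and a fixed number of PR boxes, but cannot communicate. Some boxes in ${\cal Q}_d$ need $\Omega(d)$ PR boxes per instance for parallel simulation with vanishing error. Some boxes in $\cal Q$ need $\Omega(1/\eps^2)$ PR boxes for the simulation of one instance with error $\eps$.

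\noindent{\it Proof.} Each PR box can be replaced by one bit of communication. Alice uses a shared random bit as her output of that box and sends her input of that box to Bob. The bounds then follow from Theorems~1 and~2. $\square$

\section{Conclusions}

Two-outcome measurements on $n$ ebits can have a nonlocal capacity of order $2^n$, although two bits suffice whenever the marginals are uniform. The cost comes from pairs of outcomes that are impossible or nearly so. When every joint probability is at least $\eps$, the largest capacity over all dimensions is of order $1/\eps$. The same mechanism fixes the dimension-independent cost of approximate simulation, which is of order $1/\eps$ on average and $1/\eps^2$ in the worst case.

We have not optimized the constants or the number of measurements, and Theorem~2 gives no explicit value of the dimension that it needs. The joint dependence on $d$ and $\eps$ remains open. So does the question whether the $1/\eps$ law holds for $\Cint$, where interaction and parallel simulation are allowed together.

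\appendix

\section{Proof of Lemma 2}\label{appA}

Let $\eta=4^{-n}/2$, with an integer $n\ge1$ to be chosen. Truncate the identity function to the range $[-\eta,1+\eta]$, and convolve it with a fixed smooth even probability density, rescaled to have support $[-\eta,\eta]$. The resulting function $\zeta$ satisfies
$$
\zeta(x)=x\ \text{ on }[0,1],\qquad|\zeta-\chi_0|\le\eta,\qquad\zeta''=O(\eta^{-1}),\qquad\zeta''''=O(\eta^{-3}).
$$
Define noise levels $\sigma_j$ and functions $h_j$ by
\begin{align*}
\sigma_j&=3^{-j}\eta,&h_j&=\chi_{4^{-j}\eta}&&(-n\le j\le0),\\
\sigma_j&=2^{-j}\eta,&h_j&=\zeta-\sigma_j^2\zeta''/2&&(j\ge1).
\end{align*}
Note that $h_{-n}=0$. For $j>-n$, put
$$
D_j(x)=h_j(x)-\E\,h_{j-1}(x+\tau_jZ),\qquad\tau_j=(\sigma_{j-1}^2-\sigma_j^2)^{1/2}.
$$
Then $\E D_j(x+\sigma_jZ)=\E h_j(x+\sigma_jZ)-\E h_{j-1}(x+\sigma_{j-1}Z)$. The sum telescopes, and
\be\label{tele}
\sum_{j>-n}\E D_j(x+\sigma_jZ)=\zeta(x)=x\qquad(0\le x\le1).
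\ee

We claim that $-l_j\le D_j\le2\Gamma_j+l_j$ everywhere, with the following numbers $\Gamma_j\ge0$ and $l_j>0$.
\begin{itemize}
\item For $j=-i\le0$, take $\Gamma_j=3\cdot4^i\eta$ and $l_j=3^{i+1}\eta\exp[-(16/9)^i/2]$. The claim follows from Eq.~(\ref{clamp}) and the bound $\E(\tau_jZ-\Gamma_j)_+\le\sigma_{j-1}\exp[-\Gamma_j^2/(2\sigma_{j-1}^2)]$.
\item For $j=1$, take $\Gamma_1=0$ and $l_1=O(\eta)$. Both terms of $D_1$ are within $O(\eta)$ of $\chi_0$.
\item For $j\ge2$, take $\Gamma_j=0$ and $l_j=O(16^{-j}\eta)$. By Taylor's formula,
$$
\E h_{j-1}(x+\tau_jZ)=\zeta(x)+\tfrac12(\tau_j^2-\sigma_{j-1}^2)\zeta''(x)+O(\sigma_{j-1}^4\eta^{-3}),
$$
and the first two terms add up to $h_j(x)$.
\end{itemize}

Put $v_j=2\Gamma_j+2l_j$. Since $\sum_j2\Gamma_j=1-2\eta$, summing the above bounds gives
$$
l\equiv\sum_jl_j=O(\eta),\qquad v\equiv\sum_jv_j=1+O(\eta),\qquad\sum_jv_j/\sigma_j^2=O(1/\eta).
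$$
We can therefore choose $n$ so that $\eta=\Theta(\eps)$ and $vp-l\in[0,1]$ for all $p\in[\eps,1-\eps]$. Define
$$
w_j=v_j/v,\qquad g_j(p)=[D_j(vp-l)+l_j]/v_j\in[0,1].
$$
Equation~(\ref{tele}) with $x=vp-l$ gives $\sum_jw_j\E g_j(p+\sigma_jZ/v)=p$. The lemma holds with the noise levels $\sigma_j/v$. $\square$

\section{Proof of Lemma 4}\label{appB}

We use standard facts about representations of $U(d)$~\cite{fh}. Each of the four operators commutes with the group, so it is a scalar on $H_\lambda$. Put $n=|\lambda|$ and $[x]_\lambda=\prod_{\rm cells}(x+c)$.

Let $e_+\in(\mathbb C^d)^{\otimes n}$ be the tensor product, over the columns of $\lambda$, of the vectors $e_1\wedge\dots\wedge e_h$, where $h$ is the height of the column. Define $e_-$ in the same way from $e_d\wedge\dots\wedge e_{d-h+1}$. These are the highest and lowest weight vectors of a Schur module $V_\lambda$. For a matrix $X$, put
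$$
p_\lambda(X)=\langle e_-|X^{\otimes n}|e_+\rangle .
$$
Up to a constant, this is a product of lower-left corner minors of $X$. Its restriction to $G_j$ is a nonzero highest weight vector of $H_\lambda$. The minors have size at most $d/2$, so they contain no diagonal entry. Hence
\be\label{odd}
p_\lambda(1-X)=(-1)^np_\lambda(X).
\ee

Fix $b\in G_l$, and average $a^{\otimes n}$, restricted to $V_\lambda$, over the $a\in G_j$ with $a\le b$. The result is supported on the Schur module of the range of $b$, which is irreducible under the unitary group of that range. By Schur's lemma, it is a multiple of $b^{\otimes n}$. Comparing traces by the hook-content formula, we find that the multiple is $[j]_\lambda/[l]_\lambda$. Therefore
$$
\E[\,p_\lambda(a)\,|\,b\,]=\frac{[j]_\lambda}{[l]_\lambda}\,p_\lambda(b),\qquad\E[\,p_\lambda(b)\,|\,a\,]=\frac{[d-l]_\lambda}{[d-j]_\lambda}\,p_\lambda(a).
$$
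The second identity follows by applying the first to the complements and using Eq.~(\ref{odd}). Composing the two identities with $l=j+1$ gives the eigenvalue of $S_j$. The first identity with $j=k$ and $l=2k$, together with Eq.~(\ref{odd}), gives that of $\cal O$.

The Laplacian is the Casimir operator of the Killing form, so
$$
\kappa_\lambda=\frac1d\sum_i\lambda_i(\lambda_i+d+1-2i)=\sum_{\rm cells}\Big(1+\frac{2c}d\Big).
$$
The sum of the contents is at most $n^2/2$. It is at least $-nd/4$, because every column has height at most $d/2$. This gives the two bounds on $\kappa_\lambda$.

Finally, the eigenvalue of $K_U$ is the character of $H_\lambda$ at $U$, divided by the dimension. Let $n$ be fixed. The representation $H_\lambda$ is contained in $V_\lambda\otimes V_\lambda^*$. In Weyl's dimension formula, $\dim H_\lambda$ and $(\dim V_\lambda)^2$ differ only in the factors that pair one of the first $n$ indices with one of the last $n$. Each of these factors is $1+O(1/d)$. So the normalized characters of $H_\lambda$ and $V_\lambda\otimes V_\lambda^*$ differ by $O(1/d)$. By the Frobenius formula, the character of $V_\lambda$ is a positive constant times $(\tr U)^n$, plus $O(d^{n-1})$. Its normalized character is thus $(\tr U/d)^n+O(1/d)$, and the claim follows. $\square$

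\section{Proof of Lemma 6}\label{appC}

We show that $\Lambda_{-1}$ almost preserves the distribution of every function of bounded degree. The argument proceeds in many small steps with third-order errors, as in Lindeberg's method and the invariance principle of Ref.~\cite{moo}. A different comparison between compact groups and Gaussian space appears in Ref.~\cite{eklm}.

Fix $D$, and fix a smooth function $\Psi:\mathbb R\to\mathbb R$ whose first three derivatives are bounded. In this appendix, constants may depend on $D$ and $\Psi$, and $k\ge2D$. We claim that every real function $p$ on $G_k$ with degree at most $D$ and $\|p\|_2\le1$ satisfies
\be\label{invariance}
\int\Psi(\Lambda_{-1}p)=\int\Psi(p)+O(d^{-1/2}).
\ee

Put $p_k=p$ and $p_{j+1}=T_jS_j^{-1/2}p_j$ for $k\le j<2k$. Each step is an isometry that preserves the label $\lambda$. By Eq.~(\ref{chain}), the map that sends $p$ to the function $p_{2k}(1-b)$ of $b$ is, on each $H_\lambda$, a positive multiple of $\cal O$. It is an isometry, and the eigenvalue of $\cal O$ has sign $(-1)^{|\lambda|}$. Hence
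$$
p_{2k}(1-b)=\Lambda_{-1}p(b).
$$
It is therefore enough to show that each of the $k$ steps changes $\int\Psi(p_j)$ by $O(d^{-3/2})$.

Fix $j$, and put $u=S_j^{-1/2}p_j$ and $R=1-S_j$. By Lemma~4, in degrees up to $2D$ we have
\be\label{generator}
R=\beta_j\Lap+O(d^{-2}),\qquad\beta_j=\frac1j+\frac1{d-j}=O(1/d),
\ee
in operator norm. In particular, $\|u\|_2=O(1)$. By property (a), $\|u\|_6\le\|e^{t_0\Lap}u\|_2=O(1)$. Also, $u^2$ has degree at most $2D$. Indeed, weights add under multiplication, and every weight of $H_\lambda$ has $\ell^1$ norm at most $2|\lambda|$, with equality for the highest weight.

Let $b\in G_{j+1}$ be uniform. Given $b$, let $a$ and $a'$ be independent uniform projectors of rank $j$ below $b$. Put
$$
\xi=u(a)-p_{j+1}(b).
$$
Since $p_{j+1}=T_ju$, we have $\E[\xi|b]=0$. Jensen's inequality and the binomial expansion give
$$
\E\xi^4\le\E[u(a)-u(a')]^4=8\langle u^3,Ru\rangle-6\langle u^2,Ru^2\rangle .
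$$
If $R$ is replaced by $\Lap$, the right side vanishes, because
$$
\langle u^3,\Lap u\rangle=3\int u^2|\nabla u|^2,\qquad\langle u^2,\Lap u^2\rangle=4\int u^2|\nabla u|^2 .
$$
By Eq.~(\ref{generator}) and the bound on $\|u\|_6$, it follows that $\E\xi^4=O(d^{-2})$. Hence $\E|\xi|^3=O(d^{-3/2})$.

Write $Q=\E[\Psi''(p_{j+1}(b))\,\xi^2]$. Expanding around $p_{j+1}(b)$ and using $\E[\xi|b]=0$, we obtain
\begin{align*}
\int\Psi(u)&=\int\Psi(p_{j+1})+Q/2+O(d^{-3/2}),\\
\langle\Psi'(u),Ru\rangle&=\E[\Psi'(u(a))\,\xi]=Q+O(d^{-3/2}).
\end{align*}
On the other hand, $p_j=(1-R)^{1/2}u=u-Ru/2+O(d^{-2})$ in $L^2$, and $\|Ru\|_2=O(1/d)$. Thus
$$
\int\Psi(p_j)=\int\Psi(u)-\tfrac12\langle\Psi'(u),Ru\rangle+O(d^{-2}).
$$
When we combine the three identities, the terms in $Q$ cancel. This leaves $\int\Psi(p_j)=\int\Psi(p_{j+1})+O(d^{-3/2})$ and proves Eq.~(\ref{invariance}).

Now let $0\le g\le1$ and $q=e^{-t}$. Let $p$ be the part of $\Lambda_qg$ of degree at most $D$. By Lemma~4,
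$$
\|\Lambda_{-q}g-\Lambda_{-1}p\|_2\le q^D,\qquad\|e^{-t\Lap}g-p\|_2\le q^{D/2}+o(1),
$$
uniformly in $g$. The function $e^{-t\Lap}g$ is nonnegative, so $\int p_-\le q^{D/2}+o(1)$. Apply Eq.~(\ref{invariance}) to $\Psi(x)=(\sqrt{x^2+\eta^2}-x)/2$, which satisfies $x_-\le\Psi(x)\le x_-+\eta/2$. We get
$$
\int(\Lambda_{-q}g)_-\le q^D+q^{D/2}+\eta/2+o(1),
$$
uniformly in $g$. Letting first $d\to\infty$, and then $D\to\infty$ and $\eta\to0$, completes the proof. $\square$

\end{document}
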